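# How likely is regulatory capital arbitrage? Sharp bounds for prudent agents under weighted VaR

Claude

*Autonomous unpublished manuscript*

**Abstract**

An expected utility maximizer facing a value-at-risk (VaR) or expected shortfall (ES) limit is known to end up poorer in the worst states than she would without the limit. We determine how likely this regulatory capital arbitrage can be. The market is complete, the pricing kernel has a continuous distribution with full support, and the limit binds and admits Lagrange multipliers. For weighted VaR we prove a lower bound on the state price at which the arbitrage begins, uniform over prudent agents and limits. The bound is exact when the marginal risk reduction per cost is bounded and single-peaked, as it is for ES. For ES we also find the best market-free constants under prudence and under decreasing absolute risk aversion. In a one-year Black–Scholes market with Sharpe ratio 0.4 and tail level 2.5%, the worst-case probability for prudent agents is about $10^{-14}$ under ES, against 2.5% under VaR. Without prudence, the worst case under ES is also 2.5%.

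**KEYWORDS**
expected shortfall, portfolio selection, prudence, regulatory capital arbitrage, weighted value-at-risk

## 1 | INTRODUCTION

The Basel Committee replaced value-at-risk (VaR) by expected shortfall (ES) in order to control tail losses better. Basak and Shapiro (2001) had shown that a VaR limit leads a utility maximizer to lose more in the worst states than she would if left alone. Wei (2018) solved the portfolio problem for weighted VaR (WVaR) and found the same effect under ES. In his Proposition 5.4, regulated wealth lies below unregulated wealth whenever the pricing kernel exceeds some threshold $\bar\xi$. He therefore places VaR and ES in one class of risk measures that permit "regulatory capital arbitrage," and questions the Basel reform.

That proposition does not locate $\bar\xi$. Under VaR at level $\alpha$, the affected states are the whole $\alpha$-tail. Can the result for ES be strengthened to anything comparable?

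We show that the answer depends on prudence, that is, on convexity of marginal utility (Kimball, 1990). Prudence holds for power, logarithmic and all other utilities with decreasing absolute risk aversion (DARA). We work in Wei's complete market with a full-support pricing kernel, and with binding limits for which his Lagrangian solution applies. There are three main results.

First, we bound $\bar\xi$ from below for a general WVaR, uniformly over prudent agents, endowments and limits (Theorem 3.1). The bound is exact if the marginal risk reduction per cost is bounded and single-peaked. For ES it is the root of one scalar equation. If prudence is dropped, then in every market the probability of arbitrage under ES can be arbitrarily close to $\alpha$ (Theorem 4.1).

Second, for ES we find the smallest constant $m$ such that $\mathbb E[\xi\wedge\bar\xi]\le m\bar\xi$ in all markets, where $\xi$ is the pricing kernel (Theorem 4.2). For prudent agents, $m=(\alpha+\sqrt\alpha)/2$. For DARA agents, $m\sim\alpha\log(1/\alpha)$ as $\alpha\downarrow0$.

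Third, consider a Black–Scholes market with a small Sharpe ratio $\sigma$ over the horizon, and a bounded risk spectrum $\phi$ that vanishes at a power rate in the best states. The worst-case probability for prudent agents is then $\exp\{-(1+o(1))\log^2\phi(0+)/(2\sigma^2)\}$ (Theorem 5.1).

WVaR is due to He, Jin, and Zhou (2015), and the concave envelope method used to solve the model goes back to Rogers (2009), Xia and Zhou (2016), and Xu (2016). Wei (2021) studies ES-constrained agents in equilibrium, and Ghossoub and Zhu (2025) extend the constrained problem to rank-dependent utility. We know of no earlier bound on the ES threshold that is uniform over preferences and limits.

Another literature finds that ES does no better than VaR when preferences are not concave (Armstrong & Brigo, 2019; Chen, Stadje, & Zhang, 2024). Armstrong and Brigo (2022) and Herdegen and Khan (2022) relate the existence of costless portfolios with nonpositive ES to state price densities that reach $1/\alpha$. The same level appears in our results as a limiting case. Those two papers concern which positions are feasible, whereas we compare the optimal positions of a risk-averse agent with and without the limit.

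Section 2 sets up the model and Section 3 gives the general bound. Sections 4 and 5 treat ES and the Black–Scholes market, and Section 6 concludes. Proofs are in the appendices.

## 2 | MODEL

### 2.1 | Market and risk measures

The market is complete, and a terminal payoff $X$ costs $\mathbb E[\xi X]$, where $\xi>0$ and $\mathbb E\xi<\infty$. Write $d\mathbb Q/d\mathbb P=\xi/\mathbb E\xi$.

**Assumption 2.1.** *The distribution function $F_\xi$ is continuous and strictly increasing on $[0,\infty)$.*

Put $q(z)=F_\xi^{-1}(1-z)$ and $U=1-F_\xi(\xi)$. Then $U$ is uniform, $\xi=q(U)$, and $q$ is a continuous decreasing bijection from $(0,1)$ onto $(0,\infty)$. Small values of $U$ are bad states.

Let $\Phi$ be a probability measure on $[0,1]$ with $\Phi(\{1\})=0$. The WVaR of a payoff with right-continuous quantile function $G_X$ is
$$\rho_\Phi(X)=-\int G_X\,d\Phi .$$
For $\alpha\in(0,1)$, the point mass at $\alpha$ gives $\mathrm{VaR}_\alpha$ and the uniform law on $[0,\alpha]$ gives $\mathrm{ES}_\alpha$. The risk measure is *spectral* if $\Phi$ has a nonincreasing density $\phi$, its *spectrum*.

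### 2.2 | Agents

As in Wei (2018), a utility $u$ on $(0,\infty)$ is twice continuously differentiable, strictly increasing and strictly concave, and satisfies the Inada conditions. With $I=(u')^{-1}$, we require $\mathbb E[\xi I(v\xi)]<\infty$ for all $v>0$ and a finite unconstrained value. The benchmark agent with endowment $x$ chooses $X_0^*=I(\lambda_0\xi)$, where $\mathbb E[\xi X_0^*]=x$. The regulated agent solves
$$\max_{X\ge0}\ \mathbb E[u(X)]\quad\text{subject to}\quad \mathbb E[\xi X]\le x,\qquad \rho_\Phi(X)\le-\underline x. \tag{2.1}$$

For $\lambda>0$, let
$$\varphi(z)=-\int_z^1q(s)\,ds+\lambda\Phi([z,1]).$$
Let $\delta$ be its concave envelope on $[0,1]$ and $\eta$ the right derivative of $\delta$. We call problem (2.1) *regular* if its solution is
$$X^*=I(\lambda_1\eta(U)) \tag{2.2}$$
for some $\lambda,\lambda_1>0$ with $\eta>0$ on $[0,1)$, both constraints hold with equality, and $X^*\ne X_0^*$. This is the case described by Theorem 4.7(2)(b) of Wei (2018), and it is the setting of his Proposition 5.4. **All results below concern regular problems.** A supremum over a class of agents ranges over all regular triples $(u,x,\underline x)$ with $u$ in that class.

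To define the classes, put $\psi_p(v)=(v^{-p}-1)/p$ and $\psi_0(v)=-\log v$. Let $\mathcal U_p$ consist of the utilities for which $I$ is a convex function of $\psi_p$. If $u$ is three times differentiable with $u''<0$, this says that risk tolerance has slope at least $p$:
$$(-u'/u'')'\ge p .$$
The classes shrink as $p$ grows. The prudent agents form $\mathcal U_{-1}$ and the DARA agents form $\mathcal U_0$. Constant relative risk aversion $\gamma$ belongs to $\mathcal U_{1/\gamma}$.

### 2.3 | The arbitrage threshold

Define
$$\beta=\sup\{b\in[0,1]:\ X^*<X_0^*\text{ a.s. on }\{U<b\}\},\qquad \bar\xi=q(\beta),$$
with $q(0)=\infty$. Thus $\bar\xi$ is the smallest threshold for which the conclusion of Wei's Proposition 5.4(2) holds, and $\beta=\mathbb P(\xi>\bar\xi)$. Since $X^*$ and $X_0^*$ cost the same, $\beta<1$.

The regulated agent may also give up wealth in good states to pay for compliance. Under VaR and ES, those states never take her below the level $\underline x$.

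**Proposition 2.2.** *Let $\mathcal H=\{X^*<\min(X_0^*,\underline x)\}$.*

1. *Under $\mathrm{VaR}_\alpha$, $\beta=\alpha$ and $\mathcal H=\{\xi>\bar\xi\}$.*
2. *Under $\mathrm{ES}_\alpha$, $0<\beta<\alpha$ and $\mathcal H\subset\{\xi>\bar\xi\}$.*

The first part is due to Basak and Shapiro (2001). The second follows from the form of the solution in Wei's Example 4.9.

## 3 | LOWER BOUND

Wei's risk reduction per cost (RRPC) of a set $A$ is $\kappa_\Phi(A)=\Phi(A)/\int_Aq$. We also need a version for the good states in which each state is weighted by its price:
$$\hat\kappa_\Phi(z)=\frac{\int_{[z,1)}q\,d\Phi}{\int_z^1q^2\,ds},\qquad 0<z<1.$$
Consider the following condition on $b\in(0,1)$:
$$\sup_{0\le z<b}\kappa_\Phi([z,b))\ <\ \sup_{b\le z<1}\hat\kappa_\Phi(z). \tag{3.1}$$
Let $b_\Phi$ be the supremum of the $b$ that satisfy it, with $\sup\emptyset=0$. It depends only on the market and the risk measure.

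If $\Phi$ has a density $\phi$, we call $\chi=\phi/q$ the *marginal RRPC*. It is *single-peaked* if it is nondecreasing to the left of some point of $[0,1]$ and nonincreasing to the right of that point.

**Theorem 3.1.**

1. *If the agent is prudent and $\beta>0$, then $b=\beta$ satisfies (3.1). Hence $\beta\le b_\Phi$ for every prudent agent.*
2. *If $\Phi$ has a density and its marginal RRPC is bounded and single-peaked, then the supremum of $\beta$ over prudent agents equals $b_\Phi$.*

The reason is as follows. A limit moves wealth from states with low RRPC to states with high RRPC. The dividing value is an average of RRPC, weighted by how strongly the agent's demand in each state responds to its price. A prudent agent responds at least as strongly in a cheap state as in an expensive one. She therefore cannot place all this weight on the tail, and the dividing value stays below the right side of (3.1).

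For a general WVaR, $\beta$ measures only the final run of bad states. The theorem does not exclude other bands of states on which $X^*<X_0^*$.

## 4 | EXPECTED SHORTFALL

### 4.1 | A given market

Let $k_\alpha$ be the unique $k>q(\alpha)$ that solves
$$k\,\mathbb E\big[\xi\mathbf 1_{q(\alpha)<\xi\le k}\big]=\mathbb E\big[\xi^2\mathbf 1_{\xi\le k}\big]. \tag{4.1}$$

**Theorem 4.1.** *In every market satisfying Assumption 2.1:*

1. *If $\rho_\Phi$ is spectral and its spectrum vanishes on $(\alpha,1)$, then $\bar\xi>k_\alpha$ for every prudent agent.*
2. *Under $\mathrm{ES}_\alpha$, the supremum of $\beta$ over prudent agents is $\mathbb P(\xi>k_\alpha)$.*
3. *Under $\mathrm{ES}_\alpha$, the supremum of $\beta$ over all agents is $\alpha$.*

So the worst-case probability does not distinguish ES from VaR if agents are only assumed to be risk averse. It does once they are prudent.

Part 1 also bounds the market value of the additional losses. Because $X_0^*$ decreases in $\xi$, a prudent agent satisfies
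$$\mathbb E\big[\xi(X_0^*-X^*)\mathbf 1_{\xi>\bar\xi}\big]\le\mathbb E\big[\xi X_0^*\mathbf 1_{\xi>k_\alpha}\big]\le x\,\mathbb Q(\xi>k_\alpha). \tag{4.2}$$

### 4.2 | All markets

For $t>1$ and $\theta\in[0,1]$, write $L=1-\theta+\theta t$ and
$$r_{p,t}(\theta)=\Big(\frac{1-\theta+\theta t^{1-p}}{L}\Big)^{1/p},\qquad M_{p,t}(\theta)=\frac{L\,(1-r_{p,t}(\theta))}{t-1},$$
where $r_{0,t}(\theta)=t^{-\theta t/L}$. Define
$$m_p(\alpha)=\begin{cases}(\alpha+\sqrt\alpha)/2,&p=-1;\\ \sup_{t>1}M_{p,t}(\alpha),&0\le p<1;\\ \alpha,&p\ge1.\end{cases}$$

**Theorem 4.2.** *Let $p=-1$ or $p\ge0$. Under $\mathrm{ES}_\alpha$, every agent in $\mathcal U_p$ satisfies*
$$\bar\xi\ \ge\ \frac{\mathbb E[\xi\wedge\bar\xi]}{m_p(\alpha)}. \tag{4.3}$$
*No constant smaller than $m_p(\alpha)$ works for all such agents and all markets satisfying Assumption 2.1. Moreover, $m_p(\alpha)\le\alpha/p$ for $0<p\le1$, and as $\alpha\downarrow0$,*
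$$m_0(\alpha)\sim\alpha\log(1/\alpha),\qquad m_p(\alpha)\sim\alpha/p\quad(0<p\le1).$$

At the Basel level $\alpha=0.025$, numerical evaluation gives:

| Class | Prudent | DARA | $\mathcal U_{1/3}$ | $\mathcal U_1$ |
|---|---|---|---|---|
| $1/m_p(\alpha)$ | 10.9 | 19.5 | 24.8 | 40 |

**Corollary 4.3.** *In the setting of Theorem 4.2, write $m=m_p(\alpha)$. Then $\mathbb Q(\xi>\bar\xi)\ge\beta/m$. If $s=\sqrt{\operatorname{Var}\xi}/\mathbb E\xi$ is finite, then*
$$\frac{\beta}{1-\beta}\le\Big(\frac{sm}{1-m}\Big)^2.$$

Here $s$ is the largest Sharpe ratio in the market (Hansen & Jagannathan, 1991). At the Basel level, insuring a prudent agent's arbitrage event therefore costs more than ten times its actuarial value. If $s\le0.4$, the event has probability below 0.17%, whatever the shape of the distribution of $\xi$.

## 5 | BLACK–SCHOLES MARKET

Let $\xi/\mathbb E\xi=\exp(\sigma Z-\sigma^2/2)$, where $Z$ is standard normal and $\sigma$ is the annual Sharpe ratio times the square root of the horizon. Let $\Phi_N$ be the normal distribution function and $d_\alpha=\Phi_N^{-1}(1-\alpha)$. By Theorem 4.1, the worst-case probability for prudent agents under $\mathrm{ES}_\alpha$ is $\Phi_N(-d)$, where $d>d_\alpha$ solves
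$$e^{\sigma d-3\sigma^2/2}\,[\Phi_N(d-\sigma)-\Phi_N(d_\alpha-\sigma)]=\Phi_N(d-2\sigma).$$

For $\alpha=0.025$ and an annual Sharpe ratio of 0.4, the approximate values are:

| Horizon | $\sigma$ | $k_\alpha/\mathbb E\xi$ | $\sup\beta$ under ES | $\beta$ under VaR |
|---|---|---|---|---|
| 10 days | 0.08 | 33.5 | $10^{-421}$ | 0.025 |
| 1 year | 0.4 | 19.8 | $9\times10^{-15}$ | 0.025 |
| 4 years | 0.8 | 15.4 | $7\times10^{-5}$ | 0.025 |
| 9 years | 1.2 | 16.3 | $2\times10^{-3}$ | 0.025 |

At one year, the bound (4.2) on the value of the additional losses is about $2\times10^{-13}x$. These figures rely on the lognormal tail, unlike Corollary 4.3.

The rapid decay at short horizons extends to other spectral risk measures, including the power spectra $\gamma(1-z)^{\gamma-1}$ with $\gamma>1$.

**Theorem 5.1.** *Let $\phi$ be a spectrum with $\phi(0+)<\infty$ and $\phi(z)=O((1-z)^\varepsilon)$ as $z\uparrow1$, for some $\varepsilon>0$. Let $\beta^*(\sigma)$ be the supremum of $\beta$ over prudent agents. Then, as $\sigma\downarrow0$,*
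$$\frac{q(\beta^*(\sigma))}{\mathbb E\xi}\to\phi(0+),\qquad \sigma^2\log\beta^*(\sigma)\to-\tfrac12\log^2\phi(0+).$$

## 6 | CONCLUSIONS

We have located the threshold in Wei's result on regulatory capital arbitrage. Under ES it can be as low as the $\alpha$-tail quantile of the pricing kernel, up to an arbitrarily small margin. For prudent agents, however, its infimum is $k_\alpha$. In the Black–Scholes calibration above, at horizons of ten days and one year, ES thus removes almost all of the arbitrage probability that VaR creates for such agents.

Three questions remain open. We have not determined the exact worst case for a WVaR whose marginal RRPC has several peaks, nor the best constant in (4.3) for $-1<p<0$. We have also taken prices as given, and widespread regulation might change the tail of $\xi$.

## APPENDIX A: CONCAVE ENVELOPE

This appendix collects the facts about (2.2) that we use. They are standard or contained in Wei (2018). Integrals with no measure shown are Lebesgue integrals.

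The function $\varphi$ is bounded and upper semicontinuous. Hence $\delta$ is continuous and agrees with $\varphi$ at $0$ and $1$. Put
$$\Gamma(z)=\delta(z)-\varphi(z)=\int_z^1(q-\eta)-\lambda\Phi([z,1))\ \ge0. \tag{A.1}$$
A zero of $\Gamma$ is a *contact point*. The remaining points form an open set, and $\eta$ is constant on each of its components.

We write
$$r=\lambda_0/\lambda_1,\qquad y=\eta/r,\qquad c=(1-r)/\lambda .$$
Then $X^*=I(\lambda_0y(U))$, so $X^*<X_0^*$ exactly where $y>q$.

**Verification.** Suppose that a payoff of the form (2.2), with $\eta>0$, has finite cost $x$, and set $\underline x=-\rho_\Phi(X^*)$. Since $\varphi\le\delta\le0$, we have $\lambda\underline x\le x<\infty$. Let $G$ be the quantile function of a feasible payoff, with $G(0-)=0$. Tonelli's theorem and the Hardy–Littlewood inequality give
$$\int G\eta=\int_{[0,1)}(-\delta)\,dG\le\int_{[0,1)}(-\varphi)\,dG=\int Gq-\lambda\int G\,d\Phi\le x-\lambda\underline x .$$
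Equality holds for $G^*=I(\lambda_1\eta)$, because $dG^*$ is carried by the contact points. Integrating $u(G)\le u(G^*)+\lambda_1\eta(G-G^*)$ shows that $X^*$ solves (2.1). Our examples are all built in this way.

**The envelope for ES.** Put $\ell=\lambda/\alpha$, and suppose that $a>0$ satisfies
$$\mathbb E[D(\xi)]=\alpha\ell,\qquad\text{where } D(v)=\min\{(v-a)^+,\ell\}. \tag{A.2}$$
Then $a<q(\alpha)<a+\ell$, and we claim that $\eta=q-D(q)$.

Indeed, $-\int_z^1(q-D(q))$ is concave in $z$ and exceeds $\varphi(z)$ by $\int_z^1(D(q)-\ell\mathbf 1_{[0,\alpha]})$. This difference is zero at $0$ and $1$, nondecreasing before $\alpha$, and nonincreasing after it. It vanishes outside $\{a<q<a+\ell\}$, and on that interval the concave function is affine. This proves the claim.

In a regular problem such an $a$ exists. We have $\varphi<0$ on $[0,1)$, so at $z=\mathbb P(\xi>\ell)$,
$$\mathbb E[\xi\wedge\ell]=z\ell+\int_z^1q>z\ell+\ell(\alpha-z)^+\ge\alpha\ell .$$
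Thus $\mathbb E[D(\xi)]$ exceeds $\alpha\ell$ at $a=0$, and it decreases continuously to zero.

## APPENDIX B: PROOFS

### B.1 Proof of Proposition 2.2

The payoffs $X^*$ and $X_0^*$ differ and have equal cost. Hence $\eta/q$ takes values on both sides of $r$.

1. For VaR, there is $z_2>\alpha$ such that $\eta=q(z_2)$ on $[\alpha,z_2)$ and $\eta=q$ elsewhere. Thus $\eta/q\le1$, with its minimum at $\alpha$. It follows that $r<1$, that $y>q$ on $(0,\alpha)$, and that $y<q$ just after $\alpha$. So $\beta=\alpha$. Also, $X^*<\underline x=I(\lambda_1q(z_2))$ exactly when $U<\alpha$.

2. For ES, $1-D(v)/v$ equals $1$ up to $a$, decreases to $a/(a+\ell)$ at $a+\ell$, and then increases to $1$. Therefore $a/(a+\ell)<r<1$, and
$$X^*>X_0^*\iff \frac ar<\xi<\bar\xi,\qquad \bar\xi=\frac{\ell}{1-r}>a+\ell. \tag{B.1}$$
Hence $0<\beta<\alpha$. On $\{\xi\le a+\ell\}$ we have $X^*\ge I(\lambda_1a)=G_{X^*}(\alpha)\ge\underline x$. On $\{a+\ell<\xi\le\bar\xi\}$ we have $X^*\ge X_0^*$. □

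### B.2 Proof of Theorem 3.1

The first lemma applies the classical weak majorization argument (Marshall, Olkin, & Arnold, 2011) to the budget equation.

**Lemma B.1.** *If $u\in\mathcal U_p$ and $\beta>0$, then*
$$N(z):=\int_z^1q\,[\psi_p(y)-\psi_p(q)]>0\quad\text{for some }z\in[\beta,1).$$

*Proof.* Write $I(\lambda_0\,\cdot)=f\circ\psi_p$. The function $f$ is convex and strictly increasing, because $\psi_p(\lambda_0v)$ is an increasing affine function of $\psi_p(v)$.

On $[\beta,1)$, the functions $A=\psi_p(y)$ and $B=\psi_p(q)$ are nondecreasing and bounded below by $j_0=\min\{A(\beta),B(\beta)\}$. They are integrable against $q$, since $f$ grows at least linearly and both payoffs have finite cost.

Suppose that $N\le0$ on $[\beta,1)$. For each $j$, the set $\{A>j\}$ is empty or an interval ending at $1$. Hence
$$\int_\beta^1q(A-j)^+\le\int_\beta^1q(B-j)\mathbf 1_{A>j}\le\int_\beta^1q(B-j)^+ .$$
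To the right of $j_0$, $f$ is a constant plus a nonnegative mixture of the functions $(\cdot-j)^+$. So $\int_\beta^1qf(A)\le\int_\beta^1qf(B)$. On $(0,\beta)$ we have $f(\psi_p(y))<f(\psi_p(q))$ almost everywhere. Thus $X^*$ costs less than $X_0^*$, a contradiction. □

*Proof of part 1.* We show that $c$ separates the two sides of (3.1).

*Step 1.* The point $\beta$ is a contact point. Otherwise $y$ is constant near $\beta$, with value at least $q(\beta)$. Then $y>q$ just after $\beta$, contrary to the definition of $\beta$.

On $(0,\beta)$ we have $q-\eta<(1-r)q=\lambda cq$ almost everywhere. For $z<\beta$, (A.1) gives
$$\lambda\Phi([z,\beta))=\int_z^\beta(q-\eta)-\Gamma(z)\le\lambda c\int_z^\beta q .$$
So the left side of (3.1) at $b=\beta$ is at most $c$.

*Step 2.* For $p=-1$, $N(z)=\int_z^1q(q-y)$. This function is continuous on $(0,1]$, increasing on $(0,\beta]$, and zero at $1$. By Lemma B.1, it attains a positive maximum over $(0,1]$ at some $z_0\in[\beta,1)$.

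This $z_0$ is also a contact point. Otherwise $y$ is constant near $z_0$, so $N'=q(y-q)$ vanishes at $z_0$ and is positive just after it, contradicting maximality.

Let $\mu$ be the finite signed measure $(q-\eta)\,dz-\lambda\Phi$, so that $\Gamma(z)=\mu([z,1))$. By Fubini's theorem and $\Gamma(z_0)=0$,
$$\int_{[z_0,1)}q\,d\mu=\int_0^{q(z_0)}\mu\big([z_0,q^{-1}(v))\big)\,dv=-\int_0^{q(z_0)}\Gamma(q^{-1}(v))\,dv\le0 .$$
Consequently,
$$0<rN(z_0)=\int_{z_0}^1q(q-\eta)-\lambda c\int_{z_0}^1q^2\le\lambda\,(\hat\kappa_\Phi(z_0)-c)\int_{z_0}^1q^2 .$$
So $c<\hat\kappa_\Phi(z_0)$, which proves (3.1). □

The next lemma supplies the examples.

**Lemma B.2.** *Suppose that $\Phi$ has a density, that $\chi\le K<\infty$ on $(0,1)$, and that $\chi\le K'$ on $(0,b)$.*

1. *Let $h\ge0$ be a nonzero bounded continuous function on $(0,\infty)$ with bounded support. If*
$$\frac{\int q^2h(q)\chi}{\int q^2h(q)}>K',$$
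*then some regular problem has $\beta\ge b$. If $h$ is nonincreasing, the agent can be chosen prudent.*
2. *If $\hat\kappa_\Phi(z)>K'$ for some $z\in(0,1)$, then some prudent agent has $\beta\ge b$.*

*Proof.* Part 2 follows from part 1 by approximating $\mathbf 1_{(0,q(z)]}$ by continuous nonincreasing functions. We prove part 1.

*The agent.* Let $w(v)=\max\{h(v),\epsilon v^{-3/2}\}$ and $I(v)=\int_v^\infty w$. For small $\epsilon>0$, dominated convergence gives
$$c_w:=\frac{\int q^2w(q)\chi}{\int q^2w(q)}>K' .$$
The function $I$ is a $C^1$ bijection of $(0,\infty)$ with $I'<0$ and $I(v)\le Cv^{-1/2}$. It defines a utility that is bounded above and meets the requirements of Section 2.2. If $h$ is nonincreasing, then $I$ is convex. Take $\lambda_0=1$ and $x=\mathbb E[\xi I(\xi)]$.

*The envelope.* Let $0<\lambda<1/K$. Almost everywhere on the contact set, $\eta=\varphi'=(1-\lambda\chi)q$. On a component $(z_1,z_2)$ of the complement, $\eta$ is constant. Comparing difference quotients of $\delta$ and $\varphi$ at the two endpoints gives
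$$(1-\lambda K)\,q(z_1)\le\eta\le q(z_2). \tag{B.2}$$
If $z_1<b$, the lower bound also holds with $\min(K,K')$ in place of $K$. Therefore $\chi_\lambda=(q-\eta)/(\lambda q)$ satisfies, almost everywhere,
$$0\le\chi_\lambda\le K\ \text{ on }(0,1),\qquad\chi_\lambda\le K'\ \text{ on }(0,b).$$
In particular, $\eta>0$.

Fix $z\in(0,1)$. The integral $\int_z^1q(\chi_\lambda-\chi)=\Gamma(z)/\lambda$ is zero if $z$ is a contact point. If $z\in(z_1,z_2)$, it lies between $0$ and $K\int_z^{z_2}q$, and (B.2) gives $q(z_2)\ge(1-\lambda K)q(z)$. So it tends to zero as $\lambda\downarrow0$. The functions $q\mathbf 1_{[z,1)}$ span a dense subspace of $L^1(0,1)$, and $\chi_\lambda$ is uniformly bounded. Hence
$$\int g\chi_\lambda\to\int g\chi\quad\text{for every }g\in L^1(0,1). \tag{B.3}$$

*The budget.* Since $(1-\lambda K)q\le\eta\le q$, there is $r\in[1-\lambda K,1]$ for which $X^*=I(\eta(U)/r)$ costs $x$. Set $\underline x=-\rho_\Phi(X^*)$. We have
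$$q-y=\frac{\lambda q}{r}(\chi_\lambda-c),\qquad I(y)-I(q)=w_\lambda\cdot(q-y),$$
where $w_\lambda=\int_0^1w(q+s(y-q))\,ds$. Equality of costs therefore reads
$$c=\frac{\int q^2w_\lambda\chi_\lambda}{\int q^2w_\lambda}.$$

As $\lambda\downarrow0$, $y/q\to1$ uniformly. Since $\log w$ is uniformly continuous as a function of $\log v$, also $w_\lambda/w(q)\to1$ uniformly. By (B.3), $c\to c_w>K'$. For small $\lambda$ we thus have $\chi_\lambda<c$, that is, $y>q$, almost everywhere on $(0,b)$. By Appendix A, the problem is regular, and $\beta\ge b$. □

*Proof of part 2 of Theorem 3.1.* Let $b$ satisfy (3.1). The left side of (3.1) is at least $\chi(b-)$, and $\hat\kappa_\Phi(z)$ is a weighted average of $\chi$ over $[z,1)$. If $b$ lay strictly to the right of the peak, the right side would be at most $\chi(b-)$, which is impossible.

Hence $\chi\le\chi(b-)$ on $(0,b)$, and $\chi(b-)<\hat\kappa_\Phi(z)$ for some $z$. Lemma B.2 gives a prudent agent with $\beta\ge b$. □

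### B.3 Proof of Theorem 4.1

The left side of (4.1) minus the right side is
$$H(k)=\mathbb E\big[\xi(k-\xi)\mathbf 1_{q(\alpha)<\xi\le k}\big]-\mathbb E\big[\xi^2\mathbf 1_{\xi\le q(\alpha)}\big].$$
On $[q(\alpha),\infty)$, it increases continuously and strictly from a negative value to infinity. So $k_\alpha$ is well defined. Put $b_\alpha=\mathbb P(\xi>k_\alpha)$.

For ES, $\hat\kappa_\Phi=0$ on $[\alpha,1)$, so (3.1) fails for $b\ge\alpha$. For $z<\alpha$,
$$\hat\kappa_\Phi(z)=\frac{\int_z^\alpha q}{\alpha\int_z^1q^2}.$$
Both $\hat\kappa_\Phi'(z)$ and $\hat\kappa_\Phi(z)-1/(\alpha q(z))$ have the sign of $H(q(z))$. For $b<\alpha$, the left side of (3.1) is $1/(\alpha q(b))$. Hence (3.1) holds for ES exactly when $b<b_\alpha$.

1. Suppose that (3.1) holds at $b$ for a spectrum $\phi$ vanishing on $(\alpha,1)$. Then $b<\alpha$ and $\phi(b-)>0$. The left side is at least $\alpha\phi(b-)$ times its ES counterpart, and the right side is at most $\alpha\phi(b-)$ times its ES counterpart. So (3.1) holds for ES, and $b<b_\alpha$. Now apply Theorem 3.1(1).

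2. The marginal RRPC of ES is $\mathbf 1_{(0,\alpha]}/(\alpha q)$, which is bounded and single-peaked. Apply Theorem 3.1(2).

3. Given $0<b<\alpha$, apply Lemma B.2(1) with $K'=1/(\alpha q(b))$ and $h$ supported in $(q(\alpha),q(b))$. This gives an agent with $\beta\ge b$. Proposition 2.2 gives the upper bound. □

### B.4 Proof of Theorem 4.2

Write $k=\bar\xi$.

*Step 1: the bound for $p=-1$.* Let $V=\min(\xi/k,1)$ and $A=\{\xi>q(\alpha)\}$. Theorem 4.1 gives $H(k)>0$, which is the inequality $\mathbb EV^2<\mathbb E[V\mathbf 1_A]$. Completing the square, $\mathbb E[(V-\frac12\mathbf 1_A)^2]<\alpha/4$. By the Cauchy–Schwarz inequality, $\mathbb EV<(\alpha+\sqrt\alpha)/2$.

*Step 2: the bound for $p\ge0$.* We have $M_{1,t}(\alpha)=\alpha$, and $\mathcal U_p\subset\mathcal U_1$ for $p\ge1$. So we may assume $0\le p\le1$. With $\psi=\psi_p$, define
$$J(v)=v\Big[\psi\Big(\frac{v-D(v)}r\Big)-\psi(v)\Big],\qquad0<v\le k .$$
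By (B.1), $J$ is negative on $(0,a/r)$, positive on $(a/r,k)$, and zero at $k$. Lemma B.1 gives $\mathbb E[J(\xi)\mathbf 1_{\xi\le j}]>0$ for some $j\le k$. Necessarily $j>a/r$, and so
$$\mathbb E[J(\xi\wedge k)]>0. \tag{B.4}$$

The function $J$ extends continuously to $0$ with $J(0)\le0$. It is convex on each of three intervals:

- On $[0,a]$, $J(v)=v^{1-p}\psi(1/r)$ and $\psi(1/r)<0$.
- On $[a,a+\ell]$, $J''(v)=(1-p)v^{-1-p}\ge0$.
- On $[a+\ell,k]$, put $\zeta=v/(v-\ell)\ge1$. Then
$$v^{1+p}J''(v)=r^p\zeta^{1+p}[(1+p)\zeta-2]+1-p\ge(1-p)(1-r^p)\ge0,$$
because $\zeta^{1+p}[(1+p)\zeta-2]$ is nondecreasing for $\zeta\ge1$.

Now move the mass of $\xi\wedge k$ in each interval to its endpoints, preserving the mean. This produces masses $n_0,n_1,n_2,n_3$ at $0,a,a+\ell,k$. Since $D$ is affine on each interval, (A.2) gives $n_2+n_3=\alpha$. Convexity and (B.4) give $n_1J(a)+n_2J(a+\ell)>0$.

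Put $\pi=n_1+n_2>0$, $\theta=n_2/\pi$ and $t=1+\ell/a$. Dividing the last inequality by $\pi a^{1-p}$ gives
$$L\,\psi(1/r)>\theta t\,\psi(t),\qquad\text{that is,}\qquad r>r_{p,t}(\theta).$$
By (B.1), $a=k(1-r)/(t-1)$. Hence
$$\frac{\mathbb E[\xi\wedge k]}k=\frac{\pi aL}k+n_3\le\pi M_{p,t}(\theta)+n_3. \tag{B.5}$$

Next, write
$$M_{p,t}(\theta)=\frac L{t-1}\,g\Big(\frac{\theta t}L\Big),\qquad g(\omega)=1-(1-\omega+\omega t^{-p})^{1/p}, \tag{B.6}$$
with $g(\omega)=1-t^{-\omega}$ for $p=0$. The function $g$ is concave, so its perspective is concave. Since $L$ and $\theta t$ are affine in $\theta$, $M_{p,t}$ is concave. Also $M_{p,t}(0)=0$ and $M_{p,t}(1)=1$. By Jensen's inequality, the right side of (B.5) is at most $M_{p,t}(\pi\theta+n_3)=M_{p,t}(\alpha)$. This proves (4.3).

*Step 3: sharpness.* Fix $p\ge-1$ and $t>1$. Let $\xi_\infty$ equal $t$ with probability $\alpha$ and $1$ otherwise. With probability $1-1/n$, let $\xi_n$ be $\xi_\infty$ plus independent noise with a continuous density supported in $[-\frac1{2n},\frac1{2n}]$. With probability $1/n$, let it be standard lognormal.

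Each $\xi_n$ satisfies Assumption 2.1. Its density is positive and continuous, and is proportional to a lognormal density outside a compact set. So $\log\xi_n$ can be realized as a Lipschitz function of the terminal value of a Brownian motion. This makes $\xi_n$ the pricing kernel of a complete one-stock market with bounded market price of risk.

Define a utility by $I(\infty)=0$ and $-I'(v)=v^{-p-1}w(v)$, where
$$w(v)=\begin{cases}v^{-2},&v\le1;\\1,&1\le v\le t;\\(t/v)^2,&v\ge t.\end{cases}$$
Since $dI/d\psi_p=w$ is nonincreasing in $v$, the utility is in $\mathcal U_p$, and $I$ is affine in $\psi_p$ on $[1,t]$. The bound $I(v)\le Cv^{-p-2}$ gives the required integrability.

Take $\ell=t-1$ and $\lambda_0=1$. For $\xi_\infty$, the expectation in (A.2) exceeds $\alpha\ell$ when $a<1$ and falls short of it when $a>1$. For large $n$, (A.2) therefore has a solution $a_n$, and $a_n\to1$. The cost of the payoff (2.2) minus that of the benchmark is
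$$\mathbb E\Big[\xi_nI\Big(\frac{\xi_n-D_n(\xi_n)}r\Big)\Big]-\mathbb E[\xi_nI(\xi_n)].$$
This is continuous and strictly increasing in $r$. It converges pointwise to
$$\mathbb E[\xi_\infty]\,I(1/r)-\mathbb E[\xi_\infty I(\xi_\infty)].$$
Here the lognormal component contributes $O(1/n)$, because $v-D_n(v)\ge va_n/(a_n+\ell)$.

The limit is strictly increasing and vanishes at $r_{p,t}(\alpha)\in(1/t,1)$. So the zeros $r_n$ converge to this value. By Appendix A they define regular problems. By (B.1),
$$\bar\xi_n\to\frac{t-1}{1-r_{p,t}(\alpha)}>t,\qquad\frac{\mathbb E[\xi_n\wedge\bar\xi_n]}{\bar\xi_n}\to M_{p,t}(\alpha).$$
For $0\le p<1$, take the supremum over $t$. For $p\ge1$, $M_{p,t}(\alpha)\to\alpha$ as $t\to\infty$. For $p=-1$, the choice $t=1+\alpha^{-1/2}$ gives $r_{-1,t}(\alpha)=1/2$ and $M_{-1,t}(\alpha)=(\alpha+\sqrt\alpha)/2$.

*Step 4: asymptotics.* In (B.6), $g(\omega)\le g'(0)\omega$. For $0<p\le1$ this gives
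$$M_{p,t}(\alpha)\le\frac\alpha p\cdot\frac{1-t^{-p}}{1-t^{-1}}\le\frac\alpha p .$$
For fixed $t$, the first inequality is asymptotically an equality as $\alpha\downarrow0$. Letting $t\to\infty$ gives $m_p(\alpha)\sim\alpha/p$.

For $p=0$, the same estimate gives $M_{0,t}(\alpha)\le\alpha(1+\log t)$. Also $r_{0,t}\ge1/t$ gives $M_{0,t}(\alpha)\le\alpha+1/t$. Splitting at $t=1/\alpha$ yields $m_0(\alpha)\le\alpha(2+\log(1/\alpha))$. Finally, for any $\epsilon\in(0,1)$, the choice $t=\alpha^{\epsilon-1}$ gives $M_{0,t}(\alpha)\sim(1-\epsilon)\alpha\log(1/\alpha)$. □

### B.5 Proof of Corollary 4.3

Since $\mathbb E[\xi\mathbf 1_{\xi>\bar\xi}]\ge\beta\bar\xi$,
$$\mathbb Q(\xi>\bar\xi)\ge\frac{\beta\bar\xi}{\beta\bar\xi+\mathbb E[\xi\mathbf 1_{\xi\le\bar\xi}]}=\frac{\beta\bar\xi}{\mathbb E[\xi\wedge\bar\xi]}\ge\frac\beta m .$$
The Cauchy–Schwarz inequality gives $\mathbb Q(\xi>\bar\xi)-\beta\le s\sqrt{\beta(1-\beta)}$. Combining the two proves the claim. □

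### B.6 Proof of Theorem 5.1

Multiplying $\xi$ and $x$ by the same constant leaves (2.1) unchanged, so assume $\mathbb E\xi=1$. Write $q_\sigma$ for $q$, and put
$$\bar\phi(z)=\frac1{1-z}\int_z^1\phi .$$
Since $\phi$ is nonincreasing and nonconstant, $\bar\phi$ is nonincreasing, $\bar\phi(0)=1$, and $\bar\phi<1$ on $(0,1)$. For the same reason, $\phi(0+)>1$.

As $\sigma\downarrow0$, $q_\sigma\to1$ in $L^2(0,1)$. Hence $\hat\kappa_\Phi\to\bar\phi$ uniformly on intervals bounded away from $1$. For $\sigma\le1$ and $z\ge1/2$, we have $\chi\le\phi/q_1$, which tends to zero as $z\uparrow1$ by the decay assumption. Therefore $\chi$ is bounded, and the convergence $\hat\kappa_\Phi\to\bar\phi$ is uniform on $(0,1)$.

Fix $b_0\in(0,1)$. For $b\ge b_0$, the left side of (3.1) is at least
$$\kappa_\Phi([0,b))\ge\frac b{\int_0^bq_\sigma}\ge\frac{b_0}{\int_0^{b_0}q_\sigma}\to1 .$$
The right side is at most $\bar\phi(b_0)+o(1)$. So for small $\sigma$, Theorem 3.1 gives $\beta<b_0$ for every prudent agent. If $\beta>0$, (3.1) at $\beta$ then yields $\phi(b_0)/\bar\xi\le1+o(1)$, uniformly over these agents. Letting $b_0\downarrow0$,
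$$\liminf_{\sigma\downarrow0}q_\sigma(\beta^*(\sigma))\ge\phi(0+).$$

Conversely, let $k>\phi(0+)$ and $b=\mathbb P(\xi>k)$. On $(0,b)$ we have $\chi\le\phi(0+)/k<1$. For a fixed small $z$ and all small $\sigma$, $\hat\kappa_\Phi(z)$ exceeds $\phi(0+)/k$. Lemma B.2(2) gives $\beta^*(\sigma)\ge b$, that is, $q_\sigma(\beta^*(\sigma))\le k$.

This proves the first limit. The second follows from
$$\beta^*(\sigma)=\Phi_N\Big(-\frac{\log q_\sigma(\beta^*(\sigma))}{\sigma}-\frac\sigma2\Big)$$
and $\log\Phi_N(-d)\sim-d^2/2$ as $d\to\infty$. □
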